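# How Far Beyond Kernels Can Efficient Learning Go? ResNet Attains the Exact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is the error that a ResNet leaves on a hierarchical target a weakness of the network, or is it out of reach of every efficient algorithm? Allen-Zhu and Li showed that, over any input distribution, a three-layer ResNet learns $\mathcal F+\alpha\mathcal G(\mathcal F)$ to risk of order $\alpha^4$, while kernels stop at order $\alpha^2$.

We determine the best possible risk exactly. Suppose $\mathcal G$ is 1-Lipschitz and bounded by 1. For every $\alpha>0$, the smallest risk that can be guaranteed in time polynomial in the individual complexities of $\mathcal F$ and $\mathcal G$ is
$$\frac{\alpha^4}{1+\alpha^2}.$$
A three-layer ReLU ResNet trained by SGD attains it. No efficient statistical query algorithm does better. Under a standard assumption on local pseudorandom generators, no polynomial-time algorithm does, even with noiseless labels.

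We also find the exact threshold for residual targets of *any depth*. It is the value of an optimization problem over paths in the plane. A deeper ResNet attains it, and three layers always come within a factor of 8. Finally, for one block and bounded output dimension, the threshold drops to exactly $\max\{\alpha^2-1,0\}$.

## 1 Introduction

A common explanation for the success of deep networks is hierarchical learning: lower layers find a simple signal, and higher layers use it to learn a more complicated one. Allen-Zhu and Li [2] gave this idea a distribution-free form. They considered targets $\mathcal H=\mathcal F+\alpha\mathcal G(\mathcal F)$, where $\mathcal F$ and $\mathcal G$ are smooth two-layer networks. A three-layer ResNet learns these targets better than any kernel, at a cost that depends on $\mathcal F$ and $\mathcal G$ separately and not on their composition. The guarantee has a floor of order $\alpha^4$, which they identify as the one thing separating it from PAC learning [2, Remark 6.1].

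Later work reaches arbitrary accuracy in other settings. The "backward feature correction" theorem [3] does so for deep quadratic targets, under assumptions on the input distribution and on the conditioning of the target. Other results, such as [1, 21, 22], treat particular input distributions. In the distribution-free setting, Daniely [10] shows that ResNets learn deep Boolean hierarchies whose intermediate features are given as labels. Recent papers [6, 9] separate trained networks from all fixed feature maps in classification. In the opposite direction, hardness results such as [11] give networks that no efficient algorithm learns, but these targets have no dominant base signal.

None of these results says how much of a composite signal *can* be learned with the help of a base signal. A deeper network might reach $\alpha^6$, and an algorithm unrelated to neural networks might reach zero. We therefore ask:

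*What is the smallest risk that an efficient, distribution-free learner can guarantee on residual targets, and does a ResNet reach it?*

We answer both parts, for every depth and all residual weights, with matching constants. To our knowledge, no earlier lower bound for this problem went beyond kernels and fixed feature maps.

**Roadmap.** Sections 2 and 3 describe the positive and negative results. Sections 4 and 5 fix notation and the concept class. Sections 6 and 7 give the formal statements and the main ideas. All proofs are in the appendix.

## 2 Positive Result: ResNet Attains the Threshold

Our targets $\mathcal H:\mathbb R^d\to\mathbb R^k$ have $L$ residual blocks:
$$h_0=\mathcal F(x),\qquad h_\ell=h_{\ell-1}+\alpha_\ell\,\mathcal G_\ell(h_{\ell-1}),\qquad \mathcal H(x)=h_L. \tag{2.1}$$
Here $\mathcal F$ and the $\mathcal G_\ell$ are smooth two-layer networks. Each $\mathcal G_\ell$ is 1-Lipschitz and has norm at most 1 on the data. The case $L=1$ is the form studied in [2], and the expressive power of deep near-identity compositions is studied in [5]. Write $A=\sum_\ell\alpha_\ell$.

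**Definition 2.1.** A path of points $u_\ell=(\delta_\ell,s_\ell)\in\mathbb R^2$, $\ell=0,\dots,L$, is *admissible* if
$$s_0=0,\qquad \delta_L=0,\qquad \|u_\ell-u_{\ell-1}\|\le\alpha_\ell,\qquad |s_\ell-s_{\ell-1}|\le\alpha_\ell\|u_{\ell-1}\|.$$
The *threshold* $\rho=\rho(\alpha_1,\dots,\alpha_L)$ is the maximum of $s_L^2$ over admissible paths.

Fact A.1 shows that
$$\rho=\frac{\alpha^4}{1+\alpha^2}\ \text{ for }L=1,\qquad\quad \rho=(1+O(A))\Big(\sum_{\ell\le\ell'}\alpha_\ell\alpha_{\ell'}\Big)^2\ \text{ as }A\to0 .$$

The learner is a ReLU ResNet with $J$ blocks, each of which also reads the input. Starting from $\mathsf{out}_0=0$, it computes
$$o_j=\mathsf{out}_{j-1}+\mathbf W_j\,\sigma\big(\mathbf W^{(0)}\iota(x)\big)+\mathbf V_j\,\sigma\big(\mathbf V^{(0)}\iota(\mathsf{out}_{j-1})\big),\qquad \mathsf{out}_j=\Pi(o_j). \tag{2.2}$$
The maps $\iota$ and $\Pi$ are fixed normalizations, the matrices $\mathbf W^{(0)},\mathbf V^{(0)}$ are random, and all $\mathbf W_j,\mathbf V_j$ are trained simultaneously. For $J=2$ there are two hidden layers, and we call it the three-layer ResNet.

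**Theorem 1** (ResNet, sketched). *Over every input distribution, SGD on (2.2) reaches risk $\rho+\varepsilon$ in time polynomial in $1/\varepsilon$ and the individual complexities of $\mathcal F,\mathcal G_1,\dots,\mathcal G_L$. The three-layer ResNet reaches $\rho+\varepsilon$ when $L=1$, and $8\rho+\varepsilon$ for every $L$.*

### 2.1 Our Contributions

**A floor that does not depend on complexity.** The floor in [2] is $\widetilde O((\alpha C_{\mathcal G})^4)$, where $C_{\mathcal G}$ grows with the width, output dimension and Taylor coefficients of $\mathcal G$. It requires $\alpha<1/C_{\mathcal G}$. In Theorem 1 these quantities affect only the running time, and the weights and depth are arbitrary.

**Optimality.** Our main contribution is that $\rho$ cannot be improved (Theorem 2). This has two consequences for worst-case, distribution-free learning of (2.1).

- *Forward feature learning is already optimal.* Theorem 1 holds even when no gradient passes from higher blocks to lower ones. Backward feature correction cannot remove the floor, however small or rapidly decaying the fixed weights $\alpha_\ell$ are.
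- *Depth beyond three gains at most a constant factor in risk,* however deep the target is.

**Scope.** Our learner is not identical to that of [2]. It feeds the input to each block, freezes the inner matrices, puts a loss on each block, and uses projections. Its sample complexity is a larger polynomial. Our lower bounds keep the weights fixed while the complexities grow. They make no claim about the subclass in which $\alpha$ is smaller than the inverse Taylor complexity of $\mathcal G$.

## 3 Negative Results

### 3.1 Limitation of All Efficient Learners

**Theorem 2** (all learners, sketched). *For any weights and any $\varepsilon>0$, no efficient statistical query algorithm guarantees risk $\rho-\varepsilon$. Under a standard assumption on local pseudorandom generators, no polynomial-time algorithm does. This holds even when $\mathcal F$ is linear and the labels are noiseless.*

**Intuition.** A residual block can use a feature and erase it at the same time. Let $L=1$, and suppose part of $\mathcal F(x)$ is a feature of norm $\delta$. The block can compute from it a hard signal of norm $s\le\alpha\delta$. It can also subtract the feature, so that the label gives no hint of it. Both actions must fit in the block's output, so $\delta^2+s^2\le\alpha^2$. The largest such $s^2$ is $\alpha^4/(1+\alpha^2)$. In Definition 2.1, $\delta_\ell$ is the size of the feature not yet erased, and $s_\ell$ is the size of the hard signal built so far.

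### 3.2 Limitation of Kernel Methods

**Theorem 3** (kernel, sketched). *Kernel predictors of polynomial norm cannot guarantee risk $A^2-\varepsilon$, even when $k$ is bounded.*

This is tight, because $\mathcal F$ itself has risk at most $A^2$. The kernel bound in [2] needs no norm restriction but does not give the sharp constant.

### 3.3 The Role of the Output Dimension

When $\alpha<1$, our hard instance erases its feature using a high-dimensional part of the residual stream. The next theorem shows that high dimension is necessary.

**Theorem 4** (bounded $k$, sketched). *Let $L=1$, and allow the running time an arbitrary factor depending on $k$ and $\varepsilon$. Then the optimal risk is exactly $(\alpha^2-1)_+$, and the ResNet (2.2) attains it.*

So for bounded $k$, arbitrary accuracy is possible exactly when $\alpha\le1$. This agrees qualitatively with the experiment in [2, Figure 3], where learning fails once the composite signal outweighs the base signal. For $L=1$ we obtain the following picture.

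| Learner | Best guaranteed risk |
|---|---|
| Kernel predictors of polynomial norm | $\alpha^2$ |
| Three-layer ResNet trained by SGD | $\alpha^4/(1+\alpha^2)$ |
| Any polynomial-time algorithm | $\alpha^4/(1+\alpha^2)$ |
| Any algorithm with time $f(k,\varepsilon)\cdot\mathsf{poly}$ | $(\alpha^2-1)_+$ |

## 4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\sigma(a)=a_+=\max\{a,0\}$, and $\mathbf e_i$ for standard basis vectors. Let $\mathrm{clip}(a;b)$ be the point of $[-b,b]$ nearest to $a$. For a sequence, $\Delta s_\ell=s_\ell-s_{\ell-1}$.

Fix a radius $B\ge1+A$. In any dimension, $\mathbb B$ is the closed ball of radius $B$ about the origin, and $\Pi$ is the projection onto it. The map
$$\iota(z)=\Big(\frac z{2B},\ \sqrt{\frac34-\frac{\|z\|^2}{4B^2}},\ \frac12\Big)$$
sends $\mathbb B$ to the unit sphere and is 1-Lipschitz.

**Function complexity.** A two-layer network with analytic activations has the form $f(z)=\sum_i\sum_{q\ge0}c_{i,q}\langle \mathbf w_i,z\rangle^q$, with finitely many unit vectors $\mathbf w_i$ and coefficients $c_{i,q}\in\mathbb R^k$. Define
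$$\mathfrak C(f)=\inf\sum_{i,q}(3B)^q\|c_{i,q}\|,$$
where the infimum is over all such representations. This is a version of the Taylor complexity used in [2].

## 5 Concept Class

Let $\mathcal D$ be a distribution over $(x,y)\in\mathbb R^d\times\mathbb R^k$ with $\|x\|\le1$ and $\|y\|\le B$.

**Concept 1.** *The target has the form (2.1) with all $\alpha_\ell>0$. Each $\mathcal G_\ell$ is 1-Lipschitz on $\mathbb B$. Almost surely, all $h_\ell$ lie in $\mathbb B$ and $\|\mathcal G_\ell(h_{\ell-1})\|\le1$. The instance has size at most $\Lambda$ if*
$$d+k+L+\mathfrak C(\mathcal F)+\textstyle\sum_\ell\mathfrak C(\mathcal G_\ell)\le\Lambda .$$

Let $\bar y(x)=\mathbb E[y\mid x]$. We measure the excess squared loss $\mathsf{Risk}(f)=\mathbb E\|f(x)-\bar y(x)\|^2$, and put $\mathsf{OPT}=\mathsf{Risk}(\mathcal H)$. An instance is *noiseless* if $y=\mathcal H(x)$.

## 6 Overview of Theorem 1

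The entries of $\mathbf W^{(0)}\in\mathbb R^{m\times(d+2)}$ and $\mathbf V^{(0)}\in\mathbb R^{m\times(k+2)}$ are independent $\mathcal N(0,1/m)$. Write $\Theta_j=(\mathbf W_j,\mathbf V_j)$.

**Algorithm 1** (SGD).

1. Set all $\Theta_j=0$.
2. Repeat $T$ times. Draw $(x,y)\sim\mathcal D$, and for all $j$ at once replace $\Theta_j$ by the projection of
$$\Theta_j-\eta\sum_{i= j}^J\mu^{\,i-j}\,\nabla_{\Theta_j}\tfrac12\|o_i-y\|^2$$
onto the Frobenius ball of radius $K$.
3. Return the network as it was before a uniformly random step.

For $\mu>0$, this is backpropagation on the deeply supervised objective $\sum_j\frac{\mu^j}2\|o_j-y\|^2$ (compare [20]), with learning rate $\eta\mu^{-j}$ in block $j$. For $\mu=0$, each block follows only its own loss.

**Theorem 1.** *Assume Concept 1 and let $\varepsilon\in(0,1)$. There are $J,K,m,T,1/\eta,1/\mu_0\le\mathsf{poly}(\Lambda,B,e^A,1/\varepsilon)$, depending only on $\Lambda,A,B,\varepsilon$, such that for every $\mu\in[0,\mu_0]$ the following hold with probability at least $1-\varepsilon$ over the initialization.*

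*(a) Algorithm 1 satisfies*
$$\sqrt{\mathbb E\,\mathsf{Risk}(\mathsf{out}_J)}\le\sqrt\rho+e^A\sqrt{\mathsf{OPT}}+\varepsilon .$$

*(b) If it is run with $J=2$ instead, then*
$$\sqrt{\mathbb E\,\mathsf{Risk}(\mathsf{out}_2)}\le2\sqrt{\mathsf{OPT}}+\varepsilon+\begin{cases}\sqrt\rho&\text{if }L=1,\\ \sqrt{8\rho}&\text{for every }L.\end{cases}$$

### 6.1 Proof Overview

Each block performs online linear regression on random features of $x$ and of the previous prediction. As in boosting analyses [8, 16], some block makes little progress. At that block, the residual $R=\bar y-p$ of the incoming prediction $p$ is nearly orthogonal to $\mathcal F-p$ and to every $\mathcal G_\ell(p)$. This is a vector-valued form of calibrated multiaccuracy [15], which has been used to learn single-index models [14] and is related to the Isotron [17].

The new step is geometric. Split each $h_\ell-p$, as an element of $L^2$, into its component along $R$ and the rest. Let $s_\ell$ be the first coordinate and $\delta_\ell$ the norm of the rest. The orthogonality relations say that $(\delta_\ell,s_\ell)$ is nearly an admissible path ending at $(0,\|R\|)$. Hence $\|R\|^2$ is essentially at most $\rho$.

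## 7 Overview of Theorems 2, 3 and 4

We consider two kinds of learners with *budget* $N$. Both may output any predictor.

- A *statistical query (SQ) learner* [18] asks for at most $N$ expectations of $[-1,1]$-valued functions of $(x,y)$. Each answer has adversarial error at most $1/N$. Computation is unrestricted.
- A *general learner* receives independent examples. Training, and each evaluation of its predictor, take time at most $N$.

Only the bounds for general learners use the following assumption on Goldreich's generator [13].

**Assumption 1.** *There is $c_0\in(0,1/4]$ such that, for infinitely many $t$, some predicate $P:\{\pm1\}^t\to\{\pm1\}$ has the following property. Let $S\in\{\pm1\}^n$ be uniform, and draw $\lfloor n^{c_0t}\rfloor$ independent uniform tuples $(i_1,\dots,i_t)$ of distinct indices. Given the tuples, polynomial-size circuits distinguish the bits $P(S(i_1),\dots,S(i_t))$ from uniform bits with advantage $o(1)$.*

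This follows from the conjecture of Applebaum and Lovett [4] on the XOR-MAJ predicate; see [11, Section 2.2].

**Theorem 2** (restated). *Fix $\alpha_1,\dots,\alpha_L$, $B\ge1+A$, $\varepsilon>0$ and $C\ge1$. There is a sequence of random noiseless instances of Concept 1, of size at most $\Lambda_n\to\infty$, on which every SQ learner with budget $\Lambda_n^C$ has*
$$\mathsf{Risk}\ge\rho-\varepsilon\qquad\text{with probability }1-o(1).$$
*Under Assumption 1, there is such a sequence for general learners. In these instances $\mathcal F$ is linear and $\|x\|=1$. If $L=1$, then also $\|\mathcal F(x)\|=1$.*

The $n$-th family has $2^{O(n)}$ targets, so exhaustive search learns it to any fixed accuracy from $O(n)$ examples. The obstacle is purely computational.

**Theorem 3** (restated). *Fix the same parameters. There is a sequence of random noiseless instances, of size at most $\Lambda_n\to\infty$ and with $k$ independent of $n$, with the following property. Let $\Phi_n$ be any fixed feature map into the unit ball of a Hilbert space. With probability $1-o(1)$, all predictors $\mathbf U\Phi_n(x)$ with $\|\mathbf U\|_F\le\Lambda_n^C$ have risk at least $A^2-\varepsilon$.*

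**Theorem 4** (restated). *Let $L=1$ and $\mathsf{OPT}=0$.*

*(a) With probability at least $1-\varepsilon$ over the initialization, Algorithm 1 reaches $\mathbb E\,\mathsf{Risk}\le(\alpha^2-1)_++\varepsilon$ in time $f(k,\alpha,B,\varepsilon)\cdot\mathsf{poly}(d,\mathfrak C(\mathcal F))$. The degree of the polynomial is an absolute constant.*

*(b) Theorem 2 holds with $(\alpha^2-1)_+$ in place of $\rho$, on instances with $k$ independent of $n$.*

**Proof Overview.** Following Daniely and Vardi [11], we encode a tuple of indices by one-hot vectors, so that a linear $\mathcal F$ can look up secret bits. Two obstacles stand between this idea and the exact threshold.

*The hard signal must be almost as large as the feature it comes from.* Hard predicates are usually sensitive. Making a parity of $t$ bits 1-Lipschitz shrinks it by a factor $\sqrt t$, and $t$ must grow with $C$. To avoid this loss, we take $r\gg t$ indices and encrypt the same label once for every $t$-subset of them, each time under a fresh key. This borrows the subset-by-subset method of secret sharing [7]. Features with different labels are then almost orthogonal, so decoding is almost 1-Lipschitz without shrinking. A hybrid argument preserves hardness.

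*The feature must be erased by a 1-Lipschitz map of low complexity.* The linear lookup has norm of order $\sqrt n$, so it cannot be used. We replace it by a nonlinear map that nearly agrees with it on the data, is 1-Lipschitz on the whole ball, and has degree $O(\sqrt t)$. The instance then has size $n^{O(\sqrt t)}$, while learning it costs $n^{\Omega(t)}$.

With these two tools, every admissible path can be approximately realized by a hard target.

# Appendix: Complete Proofs

Appendix A gives basic facts about $\rho$ and $\mathfrak C$, and Appendix B gives two approximation lemmas. Appendix C proves the upper bounds and Appendix D the lower bounds. Appendix E proves the random feature lemma used in Appendix C.

## A Threshold and Complexity

**Fact A.1.** *Every admissible path has $\|u_\ell\|\le A$, so the maximum defining $\rho$ is attained. If $L=1$, then $\rho=\alpha^4/(1+\alpha^2)$, attained with $\delta_0=\alpha/\sqrt{1+\alpha^2}$. In general, with $A_2=\sum_{\ell\le\ell'}\alpha_\ell\alpha_{\ell'}$,*
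$$\rho\ge\frac{A_2^2}{1+A^2}\ge\frac{\min\{A^2,A^4\}}8,\qquad\text{and}\qquad\rho\le\frac{A_2^2}{(1-A)^2}\ \text{ if }A<1 .$$

*Proof.* We have $|s_\ell|\le\sum_{i\le\ell}\alpha_i$ and $|\delta_\ell|\le\sum_{i>\ell}\alpha_i$, which gives the first claim. For $L=1$ the constraints are $\delta_0^2+s_1^2\le\alpha^2$ and $|s_1|\le\alpha|\delta_0|$, which gives the second.

Put $a_\ell=\sum_{i\ge\ell}\alpha_i$ and $\lambda=(1+A^2)^{-1/2}$. Consider the path with $\delta_\ell=\lambda a_{\ell+1}$, $s_0=0$ and $\Delta s_\ell=\alpha_\ell\delta_{\ell-1}$. Its steps have length $\lambda\alpha_\ell\sqrt{1+a_\ell^2}\le\alpha_\ell$, so it is admissible, and $s_L=\lambda A_2$. Together with $A_2\ge A^2/2$, this gives the lower bounds.

Every admissible path has $\|u_{\ell-1}\|\le|s_L|+a_\ell$. Summing the bounds on $\Delta s_\ell$ gives $|s_L|\le A|s_L|+A_2$. ∎

**Fact A.2.** *A monomial of degree $q$ with coefficient 1 has complexity at most $(9B)^q$.*

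*Proof.* Use the identity
$$v_1\cdots v_q=\frac1{2^qq!}\sum_{\varsigma\in\{\pm1\}^q}\varsigma_1\cdots\varsigma_q\Big(\sum_i\varsigma_iv_i\Big)^q,$$
in which variables may repeat. Each linear form has norm at most $q$, and $q^q/q!\le3^q$. ∎

## B Approximation Theory Review

We use two classical theorems. *Kirszbraun's theorem* says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. *Jackson's theorem* says that a $\lambda$-Lipschitz function on $[-B,B]$ is uniformly within $6\lambda B/D$ of a polynomial of degree at most $D$.

**Lemma B.1.** *Let $X\subset\mathbb B$ be finite, and let $f$ be a vector-valued $\lambda$-Lipschitz map on $X$ with $\lambda<1$. Then $f$ extends to a polynomial map that is 1-Lipschitz on $\mathbb B$.*

*Proof.* Extend $f$ by Kirszbraun's theorem and mollify it. For any $\zeta>0$, this gives a smooth $\lambda$-Lipschitz map within $\zeta$ of $f$ on $X$. Approximate that map and its first derivative within $\zeta$ on $\mathbb B$ by a polynomial map. Correct the values on $X$ using a fixed family of Lagrange polynomials for $X$. On $\mathbb B$, the derivative of the result has norm at most $\lambda+O_X(\zeta)$, which is below 1 for small $\zeta$. ∎

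**Lemma B.2.** *Let $0<a\le B$ and $\theta\in(0,1)$. There is an even polynomial $\psi$ of degree $O\big(B/(a(1-\theta)^2)\big)$ with $\psi(0)=0$, $\psi(a)\ge\theta a$, and $|\psi'|\le1$ on $[-B,B]$.*

*Proof.* Put $\zeta=(1-\theta)/3$. By Jackson's theorem, the odd function $v\mapsto\mathrm{clip}(v/(\zeta a);1)$ is within $\zeta$ of a polynomial $g$ of degree at most $\lceil6B/(\zeta^2a)\rceil$. Replace $g$ by its odd part, and let $\psi(v)=\frac1{1+\zeta}\int_0^vg$. Then $|\psi'|\le1$, and
$$\psi(a)\ge \frac{1-3\zeta/2}{1+\zeta}\,a\ge(1-3\zeta)a=\theta a.\qquad∎$$

## C Theorem 1 and Theorem 4(a) Proof Details

Given the initialization, we regard $o_j$, $\mathsf{out}_j$, $h_\ell$ and $\bar y$ as random vectors. The randomness consists of the training examples, the random stopping step, and a fresh input $x$. Write $\langle U,V\rangle_*=\mathbb E\langle U,V\rangle$, with norm $\|\cdot\|_*$. Put
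$$\mathrm{err}_j=\|\mathsf{out}_j-\bar y\|_*,\qquad\omega=\sqrt{\mathsf{OPT}}.$$
Thus $\mathrm{err}_j^2=\mathbb E\,\mathsf{Risk}(\mathsf{out}_j)$. Since $\bar y\in\mathbb B$, we have $\mathrm{err}_j\le\|o_j-\bar y\|_*$.

### C.1 Optimization

Fix maps $g_1,\dots,g_L:\mathbb B\to\mathbb R^k$ with $d+k+L+\mathfrak C(\mathcal F)+\sum_\ell\mathfrak C(g_\ell)\le\Lambda$. For Theorem 1 we take $g_\ell=\mathcal G_\ell$. A *test* is a linear combination $v(x,p)$ of $\mathcal F(x),\,p,\,g_1(p),\dots,g_L(p)$ with coefficients in $[-B,B]$.

**Lemma C.1.** *Let $\xi,\varepsilon\in(0,1)$. There is $K=\mathsf{poly}(\Lambda,B,1/\varepsilon)$ such that the following holds when $m,T,1/\mu\ge\mathsf{poly}(K,1/\xi)$ and $\eta=1/(16K^2\sqrt T)$. With probability at least $1-\varepsilon$ over the initialization, for every $J$, every $j\le J$ and every test $v$, the vector $f=\mathsf{out}_{j-1}+v(x,\mathsf{out}_{j-1})$ satisfies*
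$$\|o_j-\bar y\|_*^2+\|o_j-f\|_*^2\le\|f-\bar y\|_*^2+\xi^2. \tag{C.1}$$

*Proof.* Let $\phi(x,p)$ be the concatenation of $\sigma(\mathbf W^{(0)}\iota(x))$ and $\sigma(\mathbf V^{(0)}\iota(p))$. Apply Lemma E.1 to $\mathcal F$, to each $g_\ell$, and to the identity, whose complexity is at most $3Bk$. By Markov's inequality, for a suitable $K\ge B$ that does not depend on $m$, the following hold with probability at least $1-\varepsilon$:

- $\|\mathbf W^{(0)}\|_F,\|\mathbf V^{(0)}\|_F\le K$.
- Every test $v$ has a matrix $\Theta^*$ with $\|\Theta^*\|_F\le K$ and $\|\Theta^*\phi(x,p)-v(x,p)\|\le K/\sqrt m$ for all $x,p\in\mathbb B$.

Then $\|\phi\|\le2K$ and $\|o_i-y\|\le4K^2$ throughout training. The Jacobian of $o_i$ with respect to $o_{i-1}$ has norm at most $1+K^2\le2K^2$, for any choice of one-sided derivatives.

Therefore the $i$-th term in the update direction of $\Theta_j$ has norm at most $8K^3(2\mu K^2)^{i-j}$. If $\mu\le1/(4K^2)$, the terms with $i>j$ have total norm at most $32\mu K^5$. The whole direction $\mathbf G_\tau$ at step $\tau$ has norm at most $16K^3$.

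Telescoping the squared distance to $\Theta^*$ gives
$$\frac1T\sum_{\tau}\langle \mathbf G_\tau,\Theta_{j,\tau}-\Theta^*\rangle\le\frac{K^2}{2\eta T}+\frac\eta2(16K^3)^2=\frac{16K^4}{\sqrt T}.$$
The term $i=j$ contributes $\langle o_j-y,\ o_j-\mathsf{out}_{j-1}-\Theta^*\phi\rangle$ to each summand. Each example is independent of the current weights. Taking expectations therefore replaces $y$ by $\bar y$, and gives
$$\langle o_j-\bar y,\ o_j-f\rangle_*\le\frac{16K^4}{\sqrt T}+64\mu K^6+\frac{4K^3}{\sqrt m}\le\frac{\xi^2}2 .$$
Twice the left side equals $\|o_j-\bar y\|_*^2+\|o_j-f\|_*^2-\|f-\bar y\|_*^2$. ∎

**Lemma C.2.** *On the event of Lemma C.1, there is $j\in[J]$ such that $p=\mathsf{out}_{j-1}$ and $R=\bar y-p$ satisfy $\mathrm{err}_J^2\le\|R\|_*^2+J\xi^2$, and*
$$|\langle R,v(x,p)\rangle_*|\le\gamma:=6B\sqrt{B^2/J+\xi^2}$$
*for every test with $\|v(x,p)\|_*\le6B$.*

*Proof.* Since $\mathrm{err}_0\le B$, some $j$ has $\mathrm{err}_{j-1}^2-\mathrm{err}_j^2\le B^2/J$. The zero test gives $\mathrm{err}_i^2\le\mathrm{err}_{i-1}^2+\xi^2$ for all $i$, which proves the first claim.

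Let $\lambda=\langle R,v\rangle_*/(36B^2)$. Since $\|R\|_*\le2B$, we have $|\lambda|\le1$, so $\lambda v$ is a test. Applying (C.1) to it gives
$$\mathrm{err}_j^2\le\mathrm{err}_{j-1}^2-\frac{\langle R,v\rangle_*^2}{36B^2}+\xi^2.\qquad∎$$

### C.2 Reduction to the Plane

The next lemma applies to any predictor, however it was obtained.

**Lemma C.3.** *Let $p$ take values in $\mathbb B$, and let $R=\bar y-p$. Suppose $|\langle R,v\rangle_*|\le\gamma$ for $v=\mathcal F-p$ and for $v=\mathcal G_1(p),\dots,\mathcal G_L(p)$. Then*
$$\|R\|_*\le\sqrt\rho+e^A(\omega+2\sqrt\gamma).$$

*Proof.* We may assume $\|R\|_*>\sqrt\gamma$. Then $\hat R=R/\|R\|_*$ satisfies $|\langle\hat R,v\rangle_*|\le\sqrt\gamma$ for each listed $v$. The map
$$\pi(U)=\big(\|U-\langle U,\hat R\rangle_*\hat R\|_*,\ \langle U,\hat R\rangle_*\big)\in\mathbb R^2$$
preserves norms and is 1-Lipschitz.

Put $u_\ell=(\delta_\ell,s_\ell)=\pi(h_\ell-p)$. Since $\pi(R)=(0,\|R\|_*)$, we have
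$$|s_0|\le\sqrt\gamma,\qquad\|\Delta u_\ell\|\le\alpha_\ell,\qquad\|u_L-(0,\|R\|_*)\|\le\omega .$$
Since $\mathcal G_\ell$ is 1-Lipschitz,
$$|\Delta s_\ell|=\alpha_\ell|\langle\mathcal G_\ell(h_{\ell-1}),\hat R\rangle_*|\le\alpha_\ell\big(\|\mathcal G_\ell(h_{\ell-1})-\mathcal G_\ell(p)\|_*+\sqrt\gamma\big)\le\alpha_\ell\big(\|u_{\ell-1}\|+\sqrt\gamma\big).$$

We now repair this path. Define $u'_\ell=(\delta'_\ell,s'_\ell)$ by
$$\delta'_\ell=(\delta_\ell-\delta_L)_+,\qquad s'_0=0,\qquad\Delta s'_\ell=\mathrm{clip}\big(\Delta s_\ell;\ \alpha_\ell\|u'_{\ell-1}\|\big).$$
Neither coordinate of a step has grown in absolute value, so $u'$ is admissible. Also $|\delta'_\ell-\delta_\ell|\le\delta_L\le\omega$.

Let $E_\ell=|s_\ell-s'_\ell|+\omega+\sqrt\gamma$. Then
$$|\Delta s_\ell-\Delta s'_\ell|=\big(|\Delta s_\ell|-\alpha_\ell\|u'_{\ell-1}\|\big)_+\le\alpha_\ell E_{\ell-1}.$$
Hence $E_\ell\le(1+\alpha_\ell)E_{\ell-1}$, and $E_L\le e^A(\omega+2\sqrt\gamma)$. Finally,
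$$\|R\|_*\le s_L+\omega\le s'_L+E_L\le\sqrt\rho+E_L.\qquad∎$$

### C.3 Proof of Theorem 1

(a) The vectors $\mathcal F-p$ and $\mathcal G_\ell(p)$ are tests of norm at most $1+2B\le3B$. Lemmas C.2 and C.3 give
$$\mathrm{err}_J\le\sqrt\rho+e^A\omega+2e^A\sqrt\gamma+\sqrt J\,\xi .$$
Choose first $J$ and then $1/\xi$ as large enough polynomials in $B,e^A,1/\varepsilon$.

(b) Let $p=\mathsf{out}_1$ and $\omega'=\omega+\xi$, with $\xi\le\varepsilon/2$. Apply (C.1) to block 1 with $f=\mathcal F$. Both $\bar y$ and $\mathcal F$ lie in $\mathbb B$, so projecting $o_1$ only decreases the left side:
$$\mathrm{err}_1^2+\|p-\mathcal F\|_*^2\le\|\mathcal F-\bar y\|_*^2+\xi^2\le(A+\omega')^2. \tag{C.2}$$
Apply (C.1) to block 2, once with $f=p$ and once with $f=\mathcal F+\sum_\ell\alpha_\ell\mathcal G_\ell(p)$:
$$\mathrm{err}_2\le\omega'+\min\Big\{\mathrm{err}_1,\ \sum_\ell\alpha_\ell\|p-h_{\ell-1}\|_*\Big\}. \tag{C.3}$$

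If $L=1$, then (C.2) bounds this minimum by $\alpha(\alpha+\omega')/\sqrt{1+\alpha^2}\le\sqrt\rho+\omega'$, as required.

For general $L$, let $Z=(\mathcal F+\bar y)/2$. The first inequality of (C.2) and the parallelogram law give $\|p-Z\|_*\le(A+\omega)/2+\xi$. Also
$$\|h_\ell-Z\|_*\le\tfrac12\big(\|h_\ell-\mathcal F\|_*+\|h_\ell-\bar y\|_*\big)\le(A+\omega)/2 .$$
So $\|p-h_\ell\|_*\le A+\omega'$ for all $\ell$. The minimum in (C.3) is then at most $\min\{1,A\}(A+\omega')$, which is at most $\sqrt{8\rho}+\omega'$ by Fact A.1. ∎

### C.4 Proof of Theorem 4(a)

Let $\zeta\in(0,1)$, $\beta=\max\{\alpha,\sqrt{1+\zeta}\}$ and $\lambda=\beta^{-2}$. The map $a=\alpha\,\mathcal G\circ\Pi$ is $\beta$-Lipschitz on $\mathbb R^k$, so $\lambda a$ is a contraction. Hence the equation
$$\Psi(p)+\lambda\,a(\Psi(p))=p$$
defines a map $\Psi$ with Lipschitz constant at most $(1-1/\beta)^{-1}$. Since $\|a\|\le3B\beta$, we have $\|\Psi\|\le4B$ on $\mathbb B$.

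By the Arzelà–Ascoli and Weierstrass theorems, there is a finite set of polynomial maps such that every map with these two bounds is within $\zeta$ of one of them on $\mathbb B$. So $\Psi$ is within $\zeta$ of some $g_1$ whose complexity is bounded in terms of $k,\alpha,B,\zeta$ alone.

Apply Lemma C.2 with this $g_1$ and the test $\mathcal F-g_1(p)$. For $v=\mathcal F-\Psi(p)$, we get $\langle R,v\rangle_*\le\gamma+2B\zeta$.

Since $R=\mathcal F+a(\mathcal F)-p$, the definition of $\Psi$ gives
$$R-v=(1-\lambda)\,a(\mathcal F)+\lambda\,\big(a(\mathcal F)-a(\Psi(p))\big).$$
By convexity of the squared norm,
$$\|R-v\|_*^2\le(1-\lambda)\beta^2+\lambda\beta^2\|v\|_*^2=\beta^2-1+\|v\|_*^2 .$$
Expanding the left side gives $\|R\|_*^2\le\beta^2-1+2\langle R,v\rangle_*$. Therefore
$$\mathrm{err}_J^2\le(\alpha^2-1)_++(1+4B)\zeta+2\gamma+J\xi^2 .$$
Choose $\zeta$, then $J$, then $\xi$. The size parameter in Lemma C.1 is $d+\mathfrak C(\mathcal F)$ plus a function of $k,\alpha,B,\varepsilon$, which gives the stated running time. ∎

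## D Theorem 2, Theorem 3 and Theorem 4(b) Proof Details

In this appendix $n\to\infty$ while all other parameters stay fixed. Learners may know everything about the construction except the keys.

### D.1 A Hidden Label with a Well-Separated Encoding

Fix integers $r\ge t$ and $w\ge1$, and a predicate $P$ on $t$ bits. For each $t$-subset $I\subseteq[r]$ and each $a\in[w]$, draw an independent uniform *key* $S_{I,a}\in\{\pm1\}^n$. There are $M=w\binom rt$ keys.

Given the keys, the *planted distribution* $\mathcal P_S$ draws a triple $(\mathbf i,c,b)$ as follows. The tuple $\mathbf i=(i_1,\dots,i_r)$ is uniform among tuples of distinct indices in $[n]$. The label $b\in\{\pm1\}^w$ is uniform and independent of $\mathbf i$. Finally,
$$c_{I,a}=b_a\cdot P\big((S_{I,a}(i_j))_{j\in I}\big). \tag{D.1}$$
In the *null distribution* $\mathcal P_0$, the vector $c\in\{\pm1\}^M$ is instead uniform and independent of $(\mathbf i,b)$.

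The input is the unit vector
$$x=r^{-1/2}\sum_{j=1}^r\mathbf e_{(j,i_j,c)}\in\mathbb R^d,\qquad d=rn2^M .$$
Give coordinate $(j,i,c)$ the *color* $(j,(S_{I,a}(i))_{I,a},c)$. Colors lie in the set $\Gamma=[r]\times\{\pm1\}^M\times\{\pm1\}^M$, which does not depend on $n$. Let $\mathbf N:\mathbb R^d\to\mathbb R^\Gamma$ sum the coordinates of each color. The *hidden feature* is $z=\mathbf Nx$. It is a unit vector with $r$ equal nonzero entries, one for each position $j$. We encode the label as $\mathbf e_b\in\mathbb R^{2^w}$.

Let $\mathcal Z$ be the set of all pairs $(z,b)$ that can arise under $\mathcal P_S$, for any $n$ and any keys. It is a fixed finite set.

**Lemma D.1** (separation). *All $(z,b),(z',b')\in\mathcal Z$ satisfy $(1-t/r)\|\mathbf e_b-\mathbf e_{b'}\|^2\le\|z-z'\|^2$.*

*Proof.* Suppose $z$ and $z'$ have the same colors on a set $I$ of $t$ positions. Then they have the same $c$, and the same arguments of $P$ in (D.1) for this $I$ and every $a$. So $b=b'$. Thus $b\ne b'$ implies $\langle z,z'\rangle<t/r$, and hence $\|z-z'\|^2>2(1-t/r)$. ∎

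### D.2 The Label Is Unpredictable

The following second-moment calculation is standard for planted constraint problems; compare [12].

**Lemma D.2.** *Let $P$ be the parity of $t$ bits. Let $f(\mathbf i,c,b)$ be a fixed function with values in the unit ball of a Hilbert space. Then*
$$\mathbb E_S\big\|\mathbb E_{\mathcal P_S}f-\mathbb E_{\mathcal P_0}f\big\|^2\le4^M\Big/\binom nt=O(n^{-t}).$$

*Proof.* Write $\chi_{I,a}(\mathbf i)=\prod_{j\in I}S_{I,a}(i_j)$. The density of $\mathcal P_S$ with respect to $\mathcal P_0$ is $\prod_{I,a}(1+c_{I,a}b_a\chi_{I,a}(\mathbf i))$. So the difference of means is the sum, over nonempty sets $U$ of pairs $(I,a)$, of
$$X_U=\mathbb E_{\mathcal P_0}\Big[f\prod_{(I,a)\in U}c_{I,a}b_a\chi_{I,a}(\mathbf i)\Big].$$
Write $\|X_U\|^2$ using two independent null samples, and average over the independent keys. The factor $\mathbb E_S[\chi_{I,a}(\mathbf i)\chi_{I,a}(\mathbf i')]$ equals 1 if $\{i_j\}_{j\in I}=\{i'_j\}_{j\in I}$, and 0 otherwise. For any one $I$, this event has probability $1/\binom nt$. Thus $\mathbb E_S\|X_U\|^2\le1/\binom nt$. Minkowski's inequality over the fewer than $2^M$ sets $U$ completes the proof. ∎

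**Lemma D.3.** *Consider either an SQ learner, with $P$ the parity and $c_0=1/4$, or a general learner, with $c_0,t,P$ as in Assumption 1. Suppose $c_0t\ge2$, and that the learner has budget $n^{c_0t-1}$ and access to $\mathcal P_S$. For every fixed $\zeta>0$, with probability $1-o(1)$ its predictor $f$ satisfies*
$$\mathbb E_{\mathcal P_S}\|f(\mathbf i,c)-\mathbf e_b\|^2\ge1-2^{-w}-\zeta .$$

*Proof.* Projecting $f$ onto the unit ball does not increase the loss, so assume that the loss lies in $[0,4]$. Under $\mathcal P_0$, the label $b$ is independent of $(\mathbf i,c)$. So every predictor has null loss at least $1-2^{-w}$.

*SQ learners.* Let the oracle return the null expectation whenever that answer is within tolerance. Fix the learner's coins, and consider the run in which all answers are null expectations. Its queries and its output $f$ do not depend on the keys. By Lemma D.2, Markov's inequality and a union bound, the real run differs from this one with probability $O(n^{3c_0t-t})=o(1)$. Applying Lemma D.2 to a quarter of the loss of $f$ shows that its planted and null losses differ by at most $\zeta$, with probability $1-o(1)$.

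*General learners.* We claim that $\lfloor n^{c_0t}\rfloor$ samples from $\mathcal P_S$ are indistinguishable from samples from $\mathcal P_0$. Replace the $M$ coordinates of $c$ by uniform bits, one coordinate at a time.

To compare the two hybrids that differ at $(I,a)$, take a challenge from Assumption 1. For each challenge tuple, place it at the positions $I$ and complete it to a uniform tuple $\mathbf i$ of distinct indices. Draw $b$, and set $c_{I,a}$ to $b_a$ times the challenge bit. Generate the other coordinates of $c$ uniformly or from keys drawn by the reduction, as the hybrids prescribe. The two cases of the challenge give exactly the two hybrids. Since $M$ is constant, the total advantage is $o(1)$.

Now train the learner, enforcing its time limit, and compute its average loss on $n$ fresh samples. This uses at most $n^{c_0t-1}+n\le\lfloor n^{c_0t}\rfloor$ samples. Under $\mathcal P_0$, Hoeffding's inequality shows that the average is at least $1-2^{-w}-\zeta/2$ with probability $1-o(1)$. By indistinguishability, the same holds under $\mathcal P_S$. A second use of Hoeffding's inequality gives the claim. ∎

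### D.3 Proof of Theorem 2

**Step 1: a path with slack.** Take an optimal admissible path $(\delta^*_\ell,s^*_\ell)$. For $\theta\in(0,1]$, define $u_\ell=(\delta_\ell,s_\ell)$ by
$$\delta_\ell=\theta\delta^*_\ell,\qquad s_0=0,\qquad\Delta s_\ell=\mathrm{clip}\big(\Delta s^*_\ell;\ \theta\alpha_\ell\|u_{\ell-1}\|\big).$$
This path is admissible. It depends continuously on $\theta$ and equals the optimal path at $\theta=1$. Fix $\theta<1$, $w$ and $\zeta>0$ such that $s_L\ne0$ and
$$s_L^2(1-2^{-w}-\zeta)\ge\rho-\varepsilon. \tag{D.2}$$

Put $\kappa=1$ if $L>1$. If $L=1$, put $\kappa=\sqrt{1-\delta_0^2}$, which is at least $|\delta_0^*|/\alpha$ by Fact A.1. In both cases,
$$|\Delta\delta_\ell|\le\theta\kappa\alpha_\ell,\qquad|\Delta s_\ell|\le\theta\alpha_\ell\|u_{\ell-1}\|. \tag{D.3}$$

Fix an integer $\nu$ such that $\theta':=\theta/\sqrt{1-1/\nu}<1$. We take $r=\nu t$ and choose $t$ last. Our aim is a target whose states are
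$$h_\ell=(\kappa x,\ \delta_\ell z,\ s_\ell\mathbf e_b)\in\mathbb R^d\times\mathbb R^\Gamma\times\mathbb R^{2^w}. \tag{D.4}$$
The linear map $\mathcal F(x)=(\kappa x,\delta_0\mathbf Nx,0)$ gives $h_0$. When $L=1$, it has norm 1 on the data.

**Step 2: writing the hard signal.** Consider the assignment
$$0\mapsto0,\qquad(\delta_{\ell-1}z,\ s_{\ell-1}\mathbf e_b)\mapsto\frac{\Delta s_\ell}{\alpha_\ell}\,\mathbf e_b\quad\text{for }(z,b)\in\mathcal Z .$$
By Lemma D.1, the inputs for $(z,b)$ and $(z',b')$ are at distance at least $\sqrt{1-1/\nu}\,\|u_{\ell-1}\|\,\|\mathbf e_b-\mathbf e_{b'}\|$. By (D.3), their outputs are at distance at most $\theta\|u_{\ell-1}\|\,\|\mathbf e_b-\mathbf e_{b'}\|$. Each output also has norm at most $\theta$ times that of its input.

So the assignment is well defined and $\theta'$-Lipschitz. By Lemma B.1, it extends to a polynomial map $Q_\ell$ that is 1-Lipschitz on $\mathbb B$. This map depends on neither $n$ nor the keys.

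**Step 3: erasing the hidden feature.** Take $\psi$ from Lemma B.2 with $a=\kappa/\sqrt r$. Its degree $D\ge2$ satisfies $D\le C_1\sqrt t$, where $C_1$ depends on $B,\kappa,\theta,\nu$ but not on $t$.

For $v\in\mathbb R^d$, let $v|_\gamma$ be its restriction to the coordinates of color $\gamma$. Define
$$\mathcal E(v)=\big(\psi(\|v|_\gamma\|)\big)_{\gamma\in\Gamma}.$$
This is a polynomial map because $\psi$ is even. The color classes are disjoint, so on $\mathbb B$,
$$\|\mathcal E(v)-\mathcal E(v')\|^2\le\sum_\gamma\big\|v|_\gamma-v'|_\gamma\big\|^2=\|v-v'\|^2 .$$
The nonzero coordinates of $x$ have distinct colors. Hence $\mathcal E(\kappa x)=\kappa'z$, where $\kappa'=\sqrt r\,\psi(\kappa/\sqrt r)\ge\theta\kappa$.

**Step 4: the blocks.** Define
$$\mathcal G_\ell(v_0,v_1,v_2)=\Big(0,\ \ \frac{\Delta\delta_\ell}{\alpha_\ell\kappa'}\,\mathcal E(v_0),\ \ Q_\ell(v_1,v_2)\Big).$$
By (D.3), the coefficient of $\mathcal E$ has absolute value at most 1. The two nonzero components read disjoint coordinates, so $\mathcal G_\ell$ is 1-Lipschitz on $\mathbb B$.

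Induction on $\ell$ gives (D.4). Moreover, $\|\mathcal G_\ell(h_{\ell-1})\|=\|\Delta u_\ell\|/\alpha_\ell\le1$ and $\|h_\ell\|^2\le1+A^2\le B^2$. So this is an instance of Concept 1.

**Step 5: size.** The quantities $d$, $k$ and $\mathfrak C(\mathcal F)$ are $O(n)$, and $\mathfrak C(Q_\ell)=O(1)$. Each coordinate of $\mathcal E$ expands into $O(d^{D/2})$ monomials with coefficients bounded independently of $n$. By Fact A.2, $\mathfrak C(\mathcal G_\ell)=O(n^{D/2})$. Thus the size is at most $\Lambda_n=n^D$ for large $n$.

Choose $t$ so large that $CC_1\sqrt t\le c_0t-1$. For general learners, choose it among the values provided by Assumption 1. Then $\Lambda_n^C\le n^{c_0t-1}$.

**Step 6: hardness.** Since $\delta_L=0$, the label is
$$y=\mathcal H(x)=(\kappa x,\ 0,\ s_L\mathbf e_b).$$
So $(x,y)$ is a function of $(\mathbf i,c,b)$ that does not involve the keys. It uses only a fixed number of real constants, which a circuit can store to the learner's working precision. A learner for the instance is therefore a learner with access to $\mathcal P_S$.

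The last component of its predictor, divided by $s_L$, predicts $\mathbf e_b$. By Lemma D.3 and (D.2), its risk is at least $\rho-\varepsilon$ with probability $1-o(1)$. ∎

### D.4 Proof of Theorem 3

Choose $\theta<1$ and $w$ with $\theta^2A^2(1-2^{-w})>A^2-\varepsilon$. Take $\nu$ as in Step 1, $t>4C$, $r=\nu t$, and $P$ the parity.

Use the path $u_\ell=(1,\ \theta\sum_{i\le\ell}\alpha_i)$, which never erases the feature. It satisfies $|\Delta s_\ell|\le\theta\alpha_\ell\|u_{\ell-1}\|$, so Step 2 provides maps $Q_\ell$. Set $\mathcal F(x)=(\mathbf Nx,0)$ and $\mathcal G_\ell=(0,Q_\ell)$. The states are $(z,s_\ell\mathbf e_b)$, and Concept 1 holds. The dimension $k$ is constant, and the size is at most $\Lambda_n=n^2$ for large $n$.

Let $s=\theta A$ and $\bar{\mathbf e}=\mathbb E\,\mathbf e_b$. Let $f$ be the last component of $\mathbf U\Phi_n(x)$. Expanding the square around $s\bar{\mathbf e}$ gives
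$$\mathbb E_{\mathcal P_S}\|f-s\mathbf e_b\|^2\ge s^2(1-2^{-w})-2s\,\|\mathbf U\|_F\,\big\|\mathbb E_{\mathcal P_S}[(\mathbf e_b-\bar{\mathbf e})\otimes\Phi_n(x)]\big\| .$$
The tensor has norm at most 1, and it has mean zero under $\mathcal P_0$. By Lemma D.2, the last norm has root mean square $O(n^{-t/2})$ over the keys. Since $\|\mathbf U\|_F\le n^{2C}$, the subtracted term tends to zero in probability, uniformly in $\mathbf U$. ∎

### D.5 Proof of Theorem 4(b)

There is nothing to prove for $\alpha\le1$. For $\alpha>1$, the feature can erase itself. Put $s=\theta\sqrt{\alpha^2-1}$, and choose $\theta<1$, $w$ and $\zeta>0$ such that $s^2(1-2^{-w}-\zeta)\ge\alpha^2-1-\varepsilon$. Take $\nu$, $\theta'$ and $r=\nu t$ as in Step 1.

Let $\mathcal F(x)=(\mathbf Nx,0)$, and consider the assignment
$$(z,0)\mapsto\alpha^{-1}(-z,\ s\mathbf e_b)\quad\text{for }(z,b)\in\mathcal Z .$$
Its values have norm at most 1. By Lemma D.1, its squared Lipschitz constant is at most
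$$\frac{1+\theta'^2(\alpha^2-1)}{\alpha^2}<1.$$
Let $\mathcal G$ be the extension given by Lemma B.1.

The label is $y=(0,s\mathbf e_b)$, the dimension $k$ is constant, and the size is at most $\Lambda_n=n^2$ for large $n$. Choose $t$ with $2C\le c_0t-1$. Lemma D.3 now applies as in Step 6. ∎

## E Existential Tool

Lemmas of this kind are standard; compare [2, Appendix E]. We need a version that is uniform over the ball, because the inputs to a block depend on the random features.

**Lemma E.1.** *Let $f$ be defined on $\mathbb B\subset\mathbb R^D$ with $\mathfrak C(f)<\infty$. Let $\mathbf U\in\mathbb R^{m\times(D+2)}$ have independent $\mathcal N(0,1/m)$ entries. There is a matrix $\Theta$, depending on $\mathbf U$, such that*
$$\mathbb E\|\Theta\|_F=O(\mathfrak C(f)),\qquad\mathbb E\sup_{z\in\mathbb B}\|\Theta\,\sigma(\mathbf U\iota(z))-f(z)\|=O\big(\mathfrak C(f)\sqrt{D/m}\big).$$

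*Proof.* By linearity and the triangle inequality, it suffices to treat $f(z)=\langle \mathbf w,z\rangle^q$ for a unit vector $\mathbf w$, with $(3B)^q$ in place of $\mathfrak C(f)$.

Let $\mathrm{He}_q$ be the probabilists' Hermite polynomials, and let $\sigma_q=\mathbb E[\mathrm{He}_q(Z)\sigma(Z)]$ for $Z\sim\mathcal N(0,1)$. We have $\sigma_0=1/\sqrt{2\pi}$, and $|\sigma_q|=(q-3)!!/\sqrt{2\pi}$ for even $q\ge2$. So $q!/\sigma_q^2=O((q+1)^{5/2})$ for even $q$.

Let $g\sim\mathcal N(0,\mathbf I_{D+2})$. For orthonormal $v,v'$ and a unit vector $u$, Gaussian integration by parts gives
$$\mathbb E\big[\mathrm{He}_q(\langle g,v\rangle)\,\mathrm{He}_{q'}(\langle g,v'\rangle)\,\sigma(\langle g,u\rangle)\big]=\sigma_{q+q'}\langle v,u\rangle^q\langle v',u\rangle^{q'} .$$
Take $v=(\mathbf w,0,0)$, $v'=\mathbf e_{D+2}$ and $u=\iota(z)$. Define
$$a(g)=(2B)^q\,\mathrm{He}_q(\langle g,v\rangle)\cdot\begin{cases}1/\sigma_q&q\text{ even},\\ 2g_{D+2}/\sigma_{q+1}&q\text{ odd}.\end{cases}$$
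Then $\mathbb E[a(g)\sigma(\langle g,\iota(z)\rangle)]=f(z)$ on $\mathbb B$. Using $\mathbb E[Z^2\mathrm{He}_q(Z)^2]=(2q+1)\,q!$, we also get
$$\mathbb E\,a^2=O\big((2B)^{2q}(q+1)^{5/2}\big),\qquad\mathbb E\big[a^2\|g\|^2\big]\le(D+2q+4)\,\mathbb E\,a^2 .$$

Let $g_i$ be $\sqrt m$ times the $i$-th row of $\mathbf U$, and set $\Theta_i=a(g_i)/\sqrt m$. Then $\mathbb E\|\Theta\|^2=\mathbb E\,a^2=O((3B)^{2q})$.

Let $\varsigma_i$ be independent random signs. Symmetrization and the contraction principle [19, Lemma 6.3 and Theorem 4.12] each cost a factor of 2. They bound the expected supremum by
$$\frac4m\,\mathbb E\Big\|\sum_i\varsigma_i\,|a(g_i)|\,g_i\Big\|\le4\sqrt{\frac{\mathbb E[a^2\|g\|^2]}m}=O\big((3B)^q\sqrt{D/m}\big).\qquad∎$$
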